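# Diquark condensation at nonzero chemical potential on a lattice of large random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We place independent Gaussian $N\times N$ matrices with real, complex or quaternion real elements on the links of a $3+1$ dimensional lattice. They are weighted by the squared modulus of the fermion determinant at quark mass $m\ge0$ and chemical potential $\mu\ne0$. For $|\mu|$ above an explicit threshold, proportional to $\sqrt m$ at small $m$, we prove that the diquark correlator has long-range order once $N$ is large enough. The required $N$ depends on $m$ and $\mu$ but not on the size of the lattice. Between sites of opposite parity in a time slice, the correlator tends as $N\to\infty$ to an explicit value, uniformly in the distance. This value is the same for all three Dyson indices. For $m=0$ and every $N$, the scalar correlator decays in time at a rate of at least $2|\mu|$. The proof uses no reflection positivity in space.

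---

Gauge theories whose fermion determinant stays positive at nonzero chemical potential are a main source of information on dense quark matter. Stephanov [1] used a random matrix model to show that a quark and a conjugate quark form a condensate in such a theory. Halasz, Osborn and Verbaarschot [2] extended the model to the three Dyson indices $\beta=1,2,4$. For $\beta=1$ and $\beta=4$ with an even number of flavors, they argued that this condensate replaces the chiral condensate at arbitrarily small $\mu$ in the chiral limit, with $\mu_c\sim\sqrt m$. In this letter we prove that it forms in the thermodynamic limit of a four dimensional theory built from their three ensembles, at a large but fixed matrix size.

The condensate has been derived from chiral Lagrangians [3], from zero dimensional matrix models [4] and from mean field theory at strong coupling [5]. It is also seen in simulations [6]. None of these approaches proves that it survives the fluctuations of its own Goldstone boson. At $\mu=0$, Salmhofer and Seiler [7] proved chiral symmetry breaking at strong coupling by infrared bounds [8]. That method needs reflection positivity in the spatial directions, which a real chemical potential spoils. For the same reason it applies to lattice bosons only at half filling [9]. Recent preprints [10] treat the dilute hard-sphere gas. We know of no earlier proof of diquark long-range order at nonzero density in a lattice theory with dynamical quarks.

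Let $\Lambda=\mathbb Z_T\times\mathbb Z_L^3$, with $T$ and $L$ even and at least 4. For neighbors $x,y$, let $\tau(x,y)\in\{0,\pm1\}$ be the time step from $x$ to $y$. The nonzero blocks of the Dirac operator are

$$D_{xy}=e^{\mu\tau(x,y)}C_{xy},\qquad C_{yx}=-C_{xy}^\dagger. \tag{1}$$

The $N\times N$ matrices on different links are independent. Their elements $c$ are independent centered isotropic Gaussians with $\mathbb E|c|^2=1/N$, and are real ($\beta=1$), complex ($\beta=2$) or quaternion real ($\beta=4$). This is the staggered operator at infinite coupling with the Haar measure replaced by a Gaussian one. As in Wegner's orbital model [11], local gauge invariance is kept. Staggered phases and antiperiodic boundary conditions are absorbed by $C\to-C$.

Put $M=D+m$. For $\beta=1,2$ let $\Delta(M)=|\det M|^2$. For $\beta=4$ let $\Delta(M)\ge0$ be the determinant of the complex representation of $M$. The three cases have the symmetries of two adjoint staggered flavors, of a quark and a conjugate quark, and of one staggered flavor with two colors. We define

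$$Z=\mathbb E\,\Delta(M),\qquad G(x,y)=\frac1{ZN^2}\,\mathbb E\Big[\Delta(M)\,\big\|(M^{-1})_{xy}\big\|^2\Big], \tag{2}$$

where $\|\cdot\|^2$ is the sum of the squared moduli of the elements of the block. Thus $G\ge0$ is the correlator of the pair formed by a quark and a conjugate quark, which we call a diquark in all three cases. Finally, set

$$\lambda=8+4\sinh^2\mu,\qquad G_*=\max\Big\{0,\ \frac1\lambda-\frac{m^2}{(\lambda-8)^2}\Big\}. \tag{3}$$

Our main result is the following. *Fix $\beta$, $m\ge0$, $\mu\ne0$ and $\epsilon>0$. There is an $N_0$ such that for all $N\ge N_0$, all $L$ and $T$, and all sites $x,y$ of opposite parity in the same time slice,*

$$|G(x,y)-G_*|\le\epsilon, \tag{4}$$

*and the baryon density satisfies*

$$\Big|\frac{\partial_\mu\log Z}{2N|\Lambda|}-2G_*\sinh2\mu\Big|\le\epsilon. \tag{5}$$

We have $G_*>0$ exactly when $|\mu|>\mu_c$, where $16\sinh^4\mu_c=m^2(8+4\sinh^2\mu_c)$. For small mass $\mu_c^2\sim m/\sqrt2$, and $\mu_c=0$ for $m=0$. Above the threshold, take $\epsilon=G_*/2$ and fix $N\ge N_0$. Then $G(x,y)\ge G_*/2$ at every distance in (4), however large the lattice. This is off-diagonal long-range order, both at fixed $T$ and for $T\to\infty$.

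Two further bounds hold *for every $N$*. Let $\Pi(x,y)=\partial_{m_x}\partial_{m_y}Z/(N^2Z)$ be the scalar correlator, defined with a site-dependent mass. *If $m=0$ and the time distance between $x$ and $y$ is $t$, then*

$$0\le\Pi(x,y)\le8\,e^{-2|\mu|(t-1)}. \tag{6}$$

For $\mu\neq0$ the volume average of $\Pi$ is therefore $O(1/T)$, so the scalar density has no long-range order at zero temperature. *If $m^2>\lambda$ and $x,y$ are at graph distance $r\ge1$, then*

$$G(x,y)\le\frac{(\lambda/m^2)^r}{N(m^2-\lambda)}. \tag{7}$$

In the remainder of this letter we prove (4)–(7) in six steps. The first four turn the theory into a gas of bonds and show that links with few baryon bonds are rare. The last two deduce long-range order from this. Constants $C,c>0$ depend only on $m$ and $\mu$. The symbol $o(1)$ refers to $N\to\infty$, uniformly in $L$, $T$ and all sites.

**The first step** is a loop expansion of the kind used at strong coupling [12,6]. The rows of $M$ are labeled by the vertices $u\in\Lambda\times\{1,\dots,N\}$, and two vertices are adjacent if their sites are. We claim that $Z$ is the sum over all coverings of the vertices by disjoint components, with the weights

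$$\begin{array}{ll}
\text{isolated vertex:}&m^2,\\
\text{path with } r\ge1\text{ edges:}&2m^2N^{-r},\\
\text{doubled edge:}&(1+2/\beta)N^{-2},\\
\text{cycle with } r\ge4\text{ edges:}&(2\cosh2\mu\tau+4/\beta)N^{-r}.
\end{array}\tag{8}$$

Here $\tau$ is the sum of the time steps around the cycle.

To see this, write $M_{uv}=s_{uv}c_{uv}$, $M_{vu}=-s_{vu}\bar c_{uv}$ and $M_{uu}=m_u$, with independent real parameters $s$ and $m_u$. Then $\Delta$ is a polynomial, homogeneous of degree two in the parameters of each row and of each column. By the symmetry $c\to-c$, a monomial of $\mathbb E\Delta$ has even total degree $2d_{uv}$ in $s_{uv},s_{vu}$. Hence $\sum_vd_{uv}+\deg m_u=2$. The graph with multiplicities $d_{uv}$ thus has the components listed in (8), and its cycles are even.

To find the coefficient we may set all other elements to zero, so that $\Delta$ factorizes over components. Conjugation by a diagonal matrix of unit scalars makes the $c$ along a component positive, except for one on a cycle, which becomes $|c|\xi$. The unit element $\xi$ is uniform and independent of the moduli, and it can be conjugated into $\mathbb C$. So $\Delta$ is the squared modulus of an ordinary determinant.

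For a path this determinant is a sum over matchings. The terms with $d=1$ on every edge come from the two alternating matchings, which gives the factor 2 and one mass at each end. A doubled edge gives $\mathbb E|c|^4=(1+2/\beta)N^{-2}$. For a cycle the determinant at zero mass is

$$P_1+P_2-(S_+\xi+S_-\bar\xi)\prod|c|.$$

Here $P_1,P_2$ come from the two perfect matchings and $S_\pm$ are the products of the $s$ in the two directions. We have $P_1P_2=S_+S_-\prod|c|^2$ and $\mathbb E\,\mathrm{Re}\,\xi^2=2/\beta-1$. The terms with $d=1$ therefore give $(S_+^2+S_-^2+4S_+S_-/\beta)N^{-r}$, which proves (8).

For $u\ne v$, the quantity $\Delta(M)|(M^{-1})_{uv}|^2$ equals $\Delta$ of the matrix with row $v$ and column $u$ removed. Now $u$ and $v$ have degree one in the graph $d$. The flow $(\deg s_{ab}-\deg s_{ba})/2$ has divergence $1$ at $u$, $-1$ at $v$ and zero elsewhere. So the component of $u$ is a path ending at $v$, and its block is triangular. The expansion is therefore (8) with one extra oriented path from $u$ to $v$. Each step of this path has weight $w_{xy}/N$, where

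$$w_{xy}=e^{2\mu\tau(x,y)},\qquad\sum_yw_{xy}=\sum_yw_{yx}=\lambda.$$

We resolve each cycle into two oriented baryon loops and $4/\beta$ species of neutral loops. A doubled edge is a baryon loop of weight 1 or a neutral loop of weight $1/2$ for each species. Paths belong to species 1. By the Leibniz rule, (8) is then the expansion of

$$Z=\exp\Big(\frac1N\sum_{(x,y)}w_{xy}\partial_x^+\partial_y^-+\frac1N\sum_{\{x,y\},i}\partial^i_x\partial_y^i+\sqrt2\,m\sum_x\partial^1_x\Big)\prod_x\Big(h_x^+h_x^-+\frac12\sum_{i=1}^{4/\beta}(h_x^i)^2\Big)^N\Bigg|_{h=0}.$$

The sums run over ordered and unordered pairs of neighbors, and the derivatives act on $h$. Expanding the exponential gives a sum over the numbers $a_{xy}$ of baryon bonds, $b^i_{xy}$ of neutral bonds and $p_x$ of monomers. Each derivative is an *end* at its site, and is outgoing ($\partial^+$), incoming ($\partial^-$) or of species $i$. A site must have $k_x$ outgoing ends, $k_x$ incoming ends and $2j_x^i$ ends of species $i$, with $k_x+\sum_ij^i_x=N$. After multiplying each end by $N$ and each site by $N^{-2N}$, the weight is

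$$W=\prod_{(x,y)}\frac{(Nw_{xy})^{a_{xy}}}{a_{xy}!}\prod_{\{x,y\},i}\frac{N^{b^i_{xy}}}{b^i_{xy}!}\prod_x\frac{(\sqrt2\,mN)^{p_x}}{p_x!}\,\sigma_x,\qquad\sigma_x=\frac{N!\,k_x!}{N^{2N}}\prod_i(2j_x^i-1)!!. \tag{9}$$

We write $\Pr$ and $\langle\cdot\rangle$ for the probability $W/Z$ and its mean.

A *source* is an end of weight one that belongs to no bond or monomer. Let $Z(\rho)$ be the sum of (9) with a prescribed collection $\rho$ of $|\rho|$ sources. For $x\ne y$ we have $G(x,y)=Z(\rho)/Z$, with an incoming source at $x$ and an outgoing source at $y$. Likewise $\Pi(x,y)=2Z(\rho)/Z$, with sources of species 1 at $x$ and $y$.

**The second step** is a bound on sources. It uses only reflection in time, which remains valid at $\mu\ne0$. With $K=\sqrt2\,e^{|\mu|}$,

$$Z(\rho)\le K^{|\rho|}Z\quad\text{for every }\rho. \tag{10}$$

Let $s$ be the list of bond numbers, each at most $2N$, on one layer of time links. Let $\omega(s)$ be the product of their factors in (9). Let $X(s,s')$ be the total weight of a time slice with $s$ below it and $s'$ above it. Reversing all spatial baryon bonds shows that $X(s,s')=X(s',s)$. So $\mathcal T=\omega^{1/2}X\omega^{1/2}$ is real symmetric, and $Z=\mathrm{Tr}\,\mathcal T^T=\mathrm{Tr}\,|\mathcal T|^T$ because $T$ is even.

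For the slice, a source is equivalent to one more bond on the time link above it. This bond is forward for an outgoing source, backward for an incoming one, and neutral otherwise. Sources $\rho$ in the slice thus replace $X(s,s')$ by $X(s,s'+\rho)$, and $\mathcal T$ by $\mathcal TA_\rho$. The nonzero elements of $A_\rho$ are

$$A_\rho(s,s-\rho)=\Big(\frac{\omega(s-\rho)}{\omega(s)}\Big)^{1/2}\le\prod_e\Big(\frac{s_e}{Nw_e}\Big)^{\rho_e/2},$$

where $e$ runs over the bond types of the layer and $w_e=1$ for neutral bonds. Hence $A_\rho$ has operator norm at most $K^{|\rho|}$, and Hölder's inequality for traces gives (10).

If all sources are baryonic and lie in one slice, we apply instead the Schwarz inequality in the density matrix $\mathcal T^T/Z$. Since $A_\rho A_\rho^\dagger$ is diagonal,

$$\frac{Z(\rho)}Z\le\Big\langle\prod_e\Big(\frac{a_e}{Nw_e}\Big)^{\rho_e}\Big\rangle^{1/2}. \tag{11}$$

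We can now prove (6) and (7). For $m=0$ and $x\neq y$, both $\Pi(x,y)$ and $G(x,y)+G(y,x)$ are sums over the same coverings with one path from $x$ to $y$. The path has a factor 2 in the first sum and $2\cosh2\mu\tau\ge e^{2|\mu|t}$ in the second. Together with $G\le K^2$ this gives (6). The case $x=y$ follows directly from (10).

For (7), replace a path of $n$ steps by $n+1$ isolated vertices. This shows that the coverings of its complement have total weight at most $m^{-2n-2}Z$. The paths of $n$ steps from a given vertex have total weight at most $\lambda^n$. Summing over $n\ge r$ and over the $N$ vertices at $x$ gives (7).

**The third step** determines the bond numbers at large $N$. For $0\le z\le1$ let $g(z)\ge0$ solve $8g^2+mg=z$, and define

$$F(z)=8g^2+2mg+z\log\frac z{eg^2},\qquad f(\kappa)=-1+\kappa\log\lambda+F(1-\kappa),$$

with $F(0)=0$. Then $F'=\log(8+m/g)\ge\log8$. The function $f$ is concave, and its maximum $f_*$ on $[0,1]$ is attained only at $\kappa_*=\lambda G_*$.

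For $B\subset\Lambda$, let $W_B$ be the product of the factors in (9) that belong to sites of $B$ or to links meeting $B$. Let $|\partial B|$ be the number of links leaving $B$, and put $\kappa_x=k_x/N$. Every configuration without sources satisfies

$$W_B\le\exp\Big(N\sum_{x\in B}f(\kappa_x)+C|B|\log N+CN|\partial B|\Big). \tag{12}$$

To prove this, attach a number $t$ to each end. At $x\in B$ we take $t=(\kappa_x/\lambda)^{1/2}$ for baryon ends, $t=\sqrt2\,g(j_x^1/N)$ for species 1, and $t=(j_x^i/4N)^{1/2}$ for species $i\ge2$. Outside $B$ we take $t=1$. Multiply each bond and monomer by the numbers of its ends, and divide $\sigma_x$ by the numbers of its ends. On the bond and monomer factors use

$$\frac{v^n}{n!}\le\exp\big(v-(\sqrt n-\sqrt v)^2\big), \tag{13}$$

followed by $tt'\le(t^2+t'^2)/2$. At a site of $B$ the baryon ends then give

$$k!\,e^k(N\lambda/k)^k\le C\sqrt N\,(N\lambda)^k.$$

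A species $i\ge2$ gives $(2j-1)!!\,e^j(4N/j)^j\le C(8N)^j$, and species 1 gives at most $CN^je^{NF(j/N)}$. Since $F'\ge\log8$, their product with $N!\,N^{-2N}$ is at most $CNe^{Nf(\kappa_x)}$. The outer ends contribute $e^{CN|\partial B|}$. This proves (12).

The bound is nearly attained by a translation invariant *reference configuration*. With $g=g(1-\kappa_*)$, it has no bonds of species $i\ge2$ and

$$a_{xy}=Nw_{xy}G_*+O(1),\qquad b^1_{xy}=2Ng^2+O(1),\qquad p_x=2mNg+O(1).$$

For $m>0$ we round $a$ and $b^1$ down and let the site constraint fix $p$. For $m=0$ we take $b^1=p=0$ and round $a$ so that $k=N$. By Stirling's formula its weight per site is $\exp(Nf_*+O(\log N))$.

Now take $B=\Lambda$, keep the baryonic squares from (13), and set

$$\mathcal D=N\sum_x\big(f_*-f(\kappa_x)\big)+\sum_{(x,y)}\Big(\sqrt{a_{xy}}-\big(Nw_{xy}\sqrt{\kappa_x\kappa_y}/\lambda\big)^{1/2}\Big)^2.$$

There are at most $N^{C|\Lambda|}$ configurations, so $\langle e^{\mathcal D}\rangle\le N^{C|\Lambda|}$. By Jensen's inequality and translation invariance, each term of $\mathcal D$ has mean at most $C\log N$. Hence $\kappa_x\to\kappa_*$ in probability, and

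$$\Big\langle\Big|\frac{a_{xy}}{Nw_{xy}}-G_*\Big|\Big\rangle=o(1). \tag{14}$$

This proves (5), because $\partial_\mu\log Z=2\sum\tau(x,y)\langle a_{xy}\rangle$. By (11), a bounded number of baryonic sources in one slice obeys

$$Z(\rho)/Z\le G_*^{|\rho|/2}+o(1). \tag{15}$$

This gives the upper bound in (4), and all of (4) if $G_*=0$. From now on we assume $G_*>0$.

**The fourth step** shows that poorly occupied links are rare, jointly as well as singly. *For each $\epsilon>0$ there is an $\alpha>0$ such that for all large $N$, all $L,T$ and every set $U$ of links,*

$$\Pr\big[\min(a_{xy},a_{yx})<\alpha N\text{ on every link of }U\big]\le\epsilon^{|U|}. \tag{16}$$

We use the following consequence of (10). Suppose an event is split into at most $n_1$ classes. Suppose each class is mapped injectively to configurations with a fixed collection of at most $n_2$ sources, and that this multiplies the weight by at least $H$. Then the event has probability at most $n_1K^{n_2}/H$.

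A *block* is a product of four arcs, of length $\min(\ell,T)$ in time and $\min(\ell,L)$ in space. It satisfies $|\partial B|\le8|B|/\ell$. Call it *empty* if $\kappa_x\le\kappa_*/2$ at all its sites, and put $f_0=f_*-f(\kappa_*/2)>0$.

In an empty block, delete all monomers and all bonds that meet the block, leaving sources at the outer ends. Then fill the block with the reference configuration, with sources in place of the bonds that would leave it. The old contents of the block define at most $N^{C|B|}$ classes, and at most $4N|\partial B|$ sources appear. By (12), the weight is multiplied by at least

$$\exp\big(N|B|f_0-C|B|\log N-CN|\partial B|\big).$$

This can be done at once in $n$ blocks at mutual distance at least two. We fix $\ell$ so large that the boundary terms, including the cost of the sources, are at most $N|B|f_0/4$. For large $N$ the $n$ blocks are then all empty with probability at most $e^{-nNf_0/2}$.

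Next fix $0<\eta<1$. Call an ordered pair of neighbors $(x,y)$ a *defect of level* $\alpha\in(0,1]$ if

$$k_x\ge\alpha N,\qquad\min(a_{xy},a_{yx})<\eta\alpha^2N.$$

To *cut* a bond or a monomer means to replace its ends by sources. If there are $n$ objects of that kind on the link or site, this multiplies the weight by at least $cn/N$.

At $x$, cut one incoming and one outgoing bond, each from a link carrying at least $\alpha N/8$ such bonds. If $k_y\ge N/2$, do the same at $y$, using links with at least $N/16$ bonds. Otherwise some species has $j^i_y\ge N/8$. One link at $y$, or the monomers at $y$, then supplies at least $N/36$ ends of that species, and we cut two of these objects. For large $N$ the four cuts multiply the weight by at least $c\alpha^2$, even if a link is used twice.

Now remove the two sources so obtained at $x$ and the two at $y$. Put in their place one bond $x\to y$ and one bond $y\to x$. Since $w_{xy}w_{yx}=1$, the bond factors gain at least $N^2/(a_{xy}+1)(a_{yx}+1)$. The factor $\sigma_y$ is unchanged in the first case and is multiplied by $(k_y+1)/(2j^i_y-1)$ in the second. In both cases its ratio is at least $(k_y+1)/2N$.

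Because $\max(a_{xy},a_{yx})\le k_y$, the total gain is at least

$$\frac{c\alpha^2N}{\min(a_{xy},a_{yx})+1}\ge\frac c{2\eta}.$$

At most four sources remain. There are boundedly many choices of cuts, and for each choice the map is a translation of the bond and monomer numbers. Consider $n$ pairs at mutual distance at least two, with prescribed levels from a fixed finite set. For large $N$ they are all defects with probability at most $(C\eta)^n$.

Put $\alpha_0=\kappa_*/2$, $\alpha_{i+1}=\eta\alpha_i^2$ and $\alpha=\alpha_{4\ell+1}$. Suppose a block is not empty and has no defect of level $\alpha_0,\dots,\alpha_{4\ell}$. Start from a site with $k_x\ge\alpha_0N$ and use $k_y\ge a_{xy}$ along a shortest path in the block. It follows that every link of the block has at least $\alpha N$ bonds in each direction.

From $U$ we can select $n\ge|U|/C_\ell$ links that lie in blocks at mutual distance at least two. In the event (16), at least half of these blocks are empty or at least half contain a defect. Its probability is therefore at most

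$$2^n\big[e^{-nNf_0/4}+(C_\ell\eta)^{n/2}\big].$$

Choosing $\eta$ small and then $N$ large proves (16).

**The fifth step** is the inequality that replaces the infrared bound. Consider a finite graph with edge weights $y_e>0$. For integers $J_e\ge0$ put $(\partial J)_x=\sum_{e\ni x}J_e$, and let

$$\mathcal Z(k)=\sum_{\partial J=k}\ \prod_e\frac{y_e^{J_e}}{J_e!}.$$

These are the partition functions of the multinomial dimer model [13]. Given $J$, let $\mathbb E_J$ be the mean over independent angles $A_e\in(-\pi,\pi)$ with densities

$$\frac1{2\pi}\binom{2J_e}{J_e}^{-1}\Big(2\cos\frac{A_e}2\Big)^{2J_e}. \tag{17}$$

Since $\mathbb E_J\cos A_e=J_e/(J_e+1)$, we have $\mathbb E_JA_e^2\le5/(J_e+1)$.

*Let $\delta$ be an integer vector. Let $R(A)$ be measurable and $2\pi$-periodic in each angle, with $|R|\le1$. Suppose that every substitution $A_{xy}\to A_{xy}+\theta_x+\theta_y$ multiplies $R$ by $e^{i\delta\cdot\theta}$. Then*

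$$\Big|\sum_{\partial J=k}\ \prod_e\frac{y_e^{J_e}}{J_e!}\;\mathbb E_JR\,\Big|\le\sqrt{\mathcal Z(k+\delta)\,\mathcal Z(k-\delta)}. \tag{18}$$

For the proof, let $\zeta_e$ be independent standard complex Gaussians and put

$$\Phi_k=\sum_{\partial n=k}\prod_e\frac{(\sqrt{y_e}\,\zeta_e)^{n_e}}{n_e!}.$$

Then $\mathbb E|\Phi_k|^2=\mathcal Z(k)$. With $A_e=\arg\zeta_e^2$, the Schwarz inequality bounds $|\mathbb E\,\Phi_{k+\delta}\bar\Phi_{k-\delta}\bar R(A)|$ by the right side of (18).

By the symmetry $\zeta_e\to-\zeta_e$, only exponents $n,n'$ that agree modulo 2 contribute to this mean. Write $n=J+I$ and $n'=J-I$, so that $\partial J=k$ and $\partial I=\delta$. The radial integrals give

$$\sum_{\partial J=k}\ \prod_e\frac{y_e^{J_e}}{J_e!}\ \sum_{\partial I=\delta}\int\bar R(A)\prod_e\binom{2J_e}{J_e}^{-1}\binom{2J_e}{J_e+I_e}e^{iI_eA_e}\frac{dA_e}{2\pi}.$$

By the transformation law of $R$, the integral vanishes unless $\partial I=\delta$, so this restriction may be dropped. The binomial theorem then turns the sum over $I$ into the densities (17). This proves (18).

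The passage to half sums and half differences goes back to Ginibre [14], and is used for Gaussian lattice sums in [15]. The point of (18) is that the chemical potential enters only through the weights $y_e$, which are arbitrary.

**The sixth step** constructs an $R$ with mean close to one. This is the problem of recovering a relative phase from noisy data on the links. For independent noise of known strength it was solved in [16], and the solution was applied to disordered spin systems in [17]. Our noise has a hidden and correlated strength $J_e$, so we need another construction. We remove monopoles by the minimal-weight decoding of [18] and then average along a current of finite energy.

We work on $\mathbb Z_L^3$ and orient each link from its even to its odd site. We regard $A$ as a lattice one-form and write $d$ for the exterior derivative. The substitution in the fifth step is then a gauge transformation, by $\theta$ on odd sites and by $-\theta$ on even sites.

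*For an even site $v$ and an odd site $v'$ there is an $R$ as in (18), with $\delta=1_v+1_{v'}$, that has the following property. Let $A$ have a density on $(-\pi,\pi)^{3L^3}$ that is invariant under the sign change of each $A_e$. Suppose that for all links $e$ and all sets $U$ of links*

$$\mathbb EA_e^2\le\epsilon,\qquad\Pr\big[\,|A_e|\ge\pi/4\text{ on }U\,\big]\le\epsilon^{|U|}. \tag{19}$$

*Then, with an absolute constant $C$,*

$$\mathbb ER\ge1-C\epsilon^{1/24}. \tag{20}$$

On each plaquette let $n_0$ be the integer nearest to $dA/2\pi$, and put $\Theta=dA-2\pi n_0$. (On the null set where a tie occurs we put $R=0$.) The form $\Theta$ is periodic and gauge invariant, and so is $dn_0=-d\Theta/2\pi$.

Fix rationally independent costs $c_P\in[1,2]$ on the plaquettes. Let $n$ minimize $\sum c_P|n_P|$ among integer two-forms with $dn=dn_0$. It is unique. Indeed, two minimizers have the same $|n_P|$, and if they differed, their average would be an integer form of lower cost.

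Let $\gamma$ be a shortest path from $v$ to $v'$. Let $\phi$ be its orthogonal projection on the closed one-forms, so that $\gamma-\phi=d^*\Omega$ for a real two-form $\Omega$. The gradient part of $\phi$ is the unit current from $v$ to $v'$. Its energy is at most $4L^{-3}\sum_{p\ne0}[\sum_i(2-2\cos p_i)]^{-1}$, which is bounded in three dimensions. The constant part has energy at most $3/L$. Hence $\sum_e\phi_e^2\le C$.

With $z=n_0-n$ we define

$$R=\exp i\big[(A,\gamma)-(\Theta+2\pi n,\Omega)\big]=\exp i\big[(A,\phi)+2\pi(z,\Omega)\big]. \tag{21}$$

The first expression shows that $R$ is periodic and transforms as required. We use the second to estimate its mean.

Call a plaquette *marked* if one of its links has $|A_e|\ge\pi/4$. Then $|n_0|\le2$, and $n_0=0$ on unmarked plaquettes. Since $dz=0$, the form $z$ is an integer flow without divergence on the dual lattice. It is thus a sum of simple dual cycles $\Gamma$, each oriented along $z$.

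Replacing $n$ by $n+\Gamma$ lowers $|n_P|$ by one on the unmarked plaquettes of $\Gamma$, and raises it by at most one on the marked ones. By minimality, at least a third of $\Gamma$ is marked.

A *piece* is a marked plaquette, or any simple dual cycle of which at least a third is marked. We measure distances between centers of plaquettes in the maximum norm. We join pieces at distance at most one and call the resulting unions *clusters*. The clusters depend only on the moduli $|A_e|$. They carry $n_0$, $z$ and $n$, and different clusters share no link and no cube.

It follows that the restriction $n_Q$ of $n$ to a cluster $Q$ is the unique minimizer of the problem restricted to $Q$. Changing the sign of $A$ on all links of $Q$ therefore reverses $z_Q$ and leaves the rest of $z$ unchanged. A sign change on a *free* link, one in no cluster, does not change $z$. Put

$$Y_Q=\sum_{e\in Q}\phi_eA_e+2\pi(z_Q,\Omega).$$

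Averaging (21) over all these sign changes gives

$$\mathbb ER=\mathbb E\prod_{e\text{ free}}\cos(\phi_eA_e)\prod_Q\cos Y_Q\ \ge\ 1-C\epsilon-\mathbb E\sum_Q(1-\cos Y_Q). \tag{22}$$

Large clusters are rare. Suppose $P$ lies in a cluster of diameter at least $D$. Take a shortest chain of joined pieces from $P$ to a plaquette at distance at least $D/2$. No plaquette lies in more than two of these pieces. Their union is therefore a connected set of $r\ge1+D/2$ plaquettes, of which at least $r/6$ are marked. It has at least $r/24$ links with $|A_e|\ge\pi/4$.

There are at most $C^r$ choices of the set and of these links. By (19), the probability is at most $2q^{1+D/2}$, where $q=C\epsilon^{1/24}$. We may assume $q\le1/2$.

A cluster of diameter $D<L/4$ lifts to $\mathbb Z^3$. By minimality, $\sum_P|z_Q|\le C(D+1)^3$. Filling each dual cycle with a surface gives $z_Q=d\chi$. Here $\chi$ is an integer one-form with $\sum_e|\chi_e|\le C(D+1)^4$, supported within distance $C(D+1)$ of any plaquette $P$ of $Q$. Now $(z_Q,\Omega)=(\chi,\gamma)-(\chi,\phi)$, and $(\chi,\gamma)$ is an integer. Hence

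$$1-\cos Y_Q\le C(D+1)^8\sum_{\mathrm{dist}(e,P)\le C(D+1)}\phi_e^2.$$

Summing over $P$ and $D$, these clusters contribute at most $Cq\sum_e\phi_e^2$ to (22). The clusters with $D\ge L/4$ contribute at most $CL^3q^{1+L/8}\le Cq$. This proves (20).

We can now complete the proof of (4). By translation invariance, assume that $x$ is odd and $y$ is even. On each link $e$ of $\Lambda$, let $a_e$ be the number of baryon bonds from the even to the odd site, and let $y_e=Nw_e$ be their weight. Fix all other bond and monomer numbers. They determine every $k_v$ and every site factor. If $\rho$ consists of outgoing sources at even sites and incoming sources at odd sites, then

$$Z(\rho)=\sum W'\,\mathcal Z(k-\rho).$$

The sum runs over the fixed numbers, and their weight $W'\ge0$ does not depend on $\rho$.

Choose two distinct spatial links $e=\{x,x'\}$ and $e'=\{y,y'\}$. Put $\delta=1_{x'}+1_{y'}$ and $\rho=1_x+1_y+\delta$. We apply (18) at $k-\rho$, with the function $R$ constructed for $x',y'$ in their time slice. The solutions of $\partial J=k-\rho$ are $J=a-1_e-1_{e'}$ with $\partial a=k$ and $a_ea_{e'}>0$. Their weight is that of $a$ times $a_ea_{e'}/N^2$. Summing with the weights $W'$ and using the Schwarz inequality gives

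$$\Big|\Big\langle\frac{a_ea_{e'}}{N^2}\,\mathbb E_JR\Big\rangle\Big|^2\le G(x,y)\,\frac{Z(\rho+\delta)}Z\le G(x,y)\,\big(G_*^3+o(1)\big). \tag{23}$$

The last inequality is (15) for six sources. When $a_ea_{e'}=0$ we replace negative entries of $J$ by zero, which does not affect (23).

By (14), the left side of (23) equals $G_*^4\,|\langle\mathbb E_JR\rangle|^2+o(1)$. Given $a$, the angles are independent and symmetric. On a link with at least $\alpha N$ bonds their variance is at most $5/\alpha N$. Summing over the subset of $U$ on which the links have fewer bonds, (16) gives

$$\langle\mathbb E_JA_e^2\rangle\le\pi^2\epsilon+\frac5{\alpha N},\qquad\Pr\big[\,|A_e|\ge\pi/4\text{ on }U\,\big]\le\Big(\epsilon+\frac C{\alpha N}\Big)^{|U|}.$$

Since $\epsilon$ is arbitrary, (20) shows that $\langle\mathbb E_JR\rangle=1-o(1)$. Then (23) gives $G(x,y)\ge G_*-o(1)$, and (4) is proved.

In conclusion, for Gaussian links in each of the three Dyson classes and $|\mu|>\mu_c$, diquarks condense in the thermodynamic limit at every sufficiently large fixed $N$. As $N\to\infty$ the order parameter tends to (3), independently of $\beta$. In the chiral limit an arbitrarily small chemical potential suffices, and the scalar density then has no long-range order at zero temperature. Below the threshold we have shown only that the correlator in (4) vanishes as $N\to\infty$, with exponential decay at finite $N$ when $m^2>\lambda$. Our proof does not cover Haar-distributed links or a plaquette action, for which the positive representation (9) is not available. Extending (18) to these cases is the natural next problem.
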